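\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfQ}{\mathbf{Q}}
\newcommand{\bfP}{\mathbf{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\TTT}{\mathcal{T}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\data}{\bfa^{(k)}}
\newcommand{\ps}{\operatorname{ps}}
\newcommand{\mps}{\overline{\operatorname{ps}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Inconsistency of Bayesian phylogenetic tree reconstruction with more leaves than sites}
\author{Claude}
\date{Autonomous unpublished manuscript}
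\maketitle

\begin{abstract}
Known guarantees for Bayesian tree reconstruction allow the number of leaves $n$ to grow only slowly with the number of sites $k$.
We ask whether additional leaves can actually do harm, and show that under the Kingman coalescent prior they can, with a threshold at $n \asymp k$.
For ultrametric trees of bounded height, the prior contributes an average error of order at most $n/k$ to the node ages, and this order is sharp.
When $k \ll n \leq e^{o(k)}$, the posterior concentrates on nearly most parsimonious trees, whatever the data.
We construct one infinite binary tree for which the posterior probability of the true topology on the first three leaves tends to one if $n = o(k)$, while that of a particular false topology tends to one if $k \ll n \leq e^{o(k)}$.
The mutation model is correct and known throughout.
A hyperprior on the population size removes the problem if its tail is exponential or heavier, whereas a half-normal hyperprior only moves the threshold to $n \asymp k^3$.
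\end{abstract}

\section{Introduction}

Bayesian phylogenetic methods combine a Markov model of mutation with a prior on genealogical trees.
For samples from a single population the standard prior is the coalescent of \citet{kingman}.
The data consist of $n$ aligned sequences of $k$ sites each.
They can be enlarged in either direction, and adding sequences is often easier than adding sites which share the same genealogy.

For fixed $n$ the influence of the prior vanishes as $k \to \infty$.
\citet{kt} suggested that long-branch attraction might make Bayesian inference inconsistent, but \citet{steel} proved that every resolved topology is recovered.
What remains are finite-sample biases \citep{susko} and irregular behavior at unresolved trees \citep{sm}.
\citet{kkk} established consistency jointly for the topology and the branch lengths, and introduced the regime we study: the data come from nested restrictions of one infinite tree, and $n$ grows with $k$.
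For the coalescent prior they require $\log k \gtrsim n^2$.
Their simulations, on trees drawn from the prior, suggest that this requirement can be weakened.

Our question is whether \emph{any} polynomial restriction on $n$ is needed if one asks only about well-resolved features of the tree.
Suppose that a few sequences already determine how three given leaves are related.
Can further sequences, generated by the correct model, make the posterior certain of a wrong answer?
If so, how many does it take?

We show that they can, and that the critical number is of order $k$.
Theorem~\ref{thm:rate} bounds the average posterior error in node ages by a multiple of $\sqrt{\log(nk)/k} + n/k$, for every tree of bounded height and with no lower bound on branch lengths.
It also shows that the term $n/k$ is attained by every tree whose total length is of order $n$.
Theorem~\ref{thm:parsimony} shows that for $n \gg k$ the posterior performs approximate maximum parsimony.
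Theorem~\ref{thm:example} gives an infinite binary tree on which the posterior for the first three leaves passes from the true topology to a false one as $n$ passes $k$.
To our knowledge, no example was known in which a standard prior and a correct mutation model lead to certainty about a wrong resolution of a fixed, resolved subtree.
Theorem~\ref{thm:hyper} locates the threshold when the population size is unknown and given a hyperprior.

Several ingredients have precedents.
Sensitivity of Bayesian estimates to branch length and tree priors is documented by \citet{rzy} and \citet{moller}.
\citet{hs} showed that likelihood-based ancestral state reconstruction on a star tree can be inconsistent when leaves greatly outnumber sites.
That likelihood reduces to parsimony at low mutation rates goes back to \citet{fel81}.
Here the rates are fixed, and the reduction is caused by the prior.
Parsimony can be inconsistent \citep{fel78}, even under a molecular clock \citep{hp}, and our example uses the mechanism of the latter paper, in which an outgroup is attracted to the longest available branch.
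For maximum likelihood on growing trees with bounded branch lengths, see \citet{rs} and \citet{dinh}.
Our Lemma~\ref{lem:separation} shares with \citet{rs} the idea of separating two trees by many local tests, but constructs the tests differently.

Section~\ref{sec:prelim} introduces the model and our measure of error.
Section~\ref{sec:results} states the general theorems, Section~\ref{sec:examples} treats the counterexample and hyperpriors, and Section~\ref{sec:discussion} is a discussion.
Proofs are in Sections~\ref{sec:proofs} and~\ref{sec:technical}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Trees and the coalescent prior}

Let $\TTT_n$ be the set of ranked, rooted binary topologies with leaves $[n] = \{1, \ldots, n\}$, where $n \geq 2$, so that $|\TTT_n| \leq n^{2n}$.
An ultrametric tree is a pair $\theta = (T, \bfx) \in \Theta_n := \TTT_n \times [0,\infty)^{n-1}$, where $x_j$ is the time during which there are $j+1$ lineages.
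The node ages are $h_j := x_j + \cdots + x_{n-1}$, the height is $h_1$, and the total length is $L(\theta) := \sum_j (j+1) x_j$.
A \emph{clade} is the set of leaves below a node, and its \emph{stem} is the branch above that node.

Let $h_\theta(u,v)$ be the age of the most recent common ancestor of leaves $u$ and $v$.
For $S \subseteq [n]$, let $N_\theta^S(t)$ be the number of classes into which the relation $h_\theta(u,v) \leq t$ divides $S$.
This is the number of ancestors of $S$ at age $t$.
Write $N_\theta := N_\theta^{[n]}$ and
\begin{equation}\label{eq:Phi}
\Phi(\theta) := \sum_{j=1}^{n-1} \binom{j+1}{2} x_j = \sum_{j=1}^{n-1} j h_j = \int_0^\infty \binom{N_\theta(t)}{2} \rmd t .
\end{equation}
The coalescent prior with population size $s > 0$ is
\[
\Pi_s(\rmd\theta) := s^{-(n-1)} e^{-\Phi(\theta)/s} \, \rmd\theta ,
\]
where $\rmd\theta$ is the product of counting and Lebesgue measures.
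The prior of \citet{kkk} is $\Pi := \Pi_1$, and we use it unless stated otherwise.

\subsection{Mutation and parsimony}

Alleles lie in a finite set $H$ of size $q \geq 2$.
At each site the root allele has a strictly positive law $r$, and evolves along the branches with a known irreducible rate matrix $\bfQ$.
Write $P_\theta$ for the resulting law of the leaf alleles.
The data $\data = (\bfa_1, \ldots, \bfa_k)$ are $k$ independent draws from $P_{\theta_0}$, and the likelihood is $P_\theta(\data) := \prod_i P_\theta(\bfa_i)$.

Let $\bfP_t := \exp(t\bfQ)$ and $\gamma := \max_\alpha |Q_{\alpha\alpha}|$.
The mutation process can be realized by placing Poisson points at rate $\gamma$ on the tree and applying the kernel $\mathbf{I} + \bfQ/\gamma$ at each of them.
Hence, for $t, t' \geq 0$ and $\alpha \neq \beta$,
\begin{equation}\label{eq:transition}
\bfP_{t+t'} \geq e^{-\gamma t'} \bfP_t \ \text{ entrywise}, \qquad Q_{\alpha\beta} \, t e^{-\gamma t} \leq \bfP_t(\alpha,\beta) \leq \gamma t .
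\end{equation}

The parsimony score of a topology at one site is the least number of branches whose endpoints differ, over all assignments of alleles to internal nodes.
Let $\ps(T)$ be its sum over the $k$ sites, and let $\ps^* := \min_T \ps(T) \leq nk$.
The score depends only on the unrooted topology.
It does not increase when leaves are deleted, and it changes by at most one when one entry of the data is changed.

The \emph{Fitch set} of a rooted binary tree at a site is the set of root alleles of optimal assignments.
We use the following standard recursion \citep{fitch, hartigan}.
If trees with Fitch sets $F_1$ and $F_2$ are joined under a new root, then the new score is the sum of their scores plus $\one\{F_1 \cap F_2 = \emptyset\}$.
The new Fitch set is $F_1 \cap F_2$ if this is nonempty, and $F_1 \cup F_2$ otherwise.

\subsection{Measuring the error}

Fix $\tau > 0$.
All data-generating trees will have height at most $\tau$, although the prior is not truncated.
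Unless stated otherwise, $c$ and $C$ are positive constants which depend only on $\bfQ$, $r$ and $\tau$, and may change from line to line.
For nonempty $S \subseteq [n]$ define
\[
d_S(\theta,\theta_0) := \frac{1}{|S|} \int_0^\tau \big| N_\theta^S(t) - N_{\theta_0}^S(t) \big| \, \rmd t, \qquad
W(\theta,\theta_0) := \max_{S} |S| \, d_S(\theta,\theta_0)^2 .
\]
The integral equals the $\ell^1$ distance between the ordered node ages, capped at $\tau$, of the two subtrees spanned by $S$.
Thus $d_{[n]}$ is an average error per node, while two-element sets $S$ measure errors in individual ages.
The key estimate is that $W$ controls statistical distinguishability, with a constant that does not depend on $n$ or on the branch lengths.

\begin{lem}\label{lem:separation}
For all $n$ and all $\theta, \theta_0 \in \Theta_n$,
\[
\sum_{\bfa \in H^n} \sqrt{P_\theta(\bfa) P_{\theta_0}(\bfa)} \leq \exp( - c \, W(\theta,\theta_0) ) .
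\]
\end{lem}

Because it involves all subsets of leaves, $W$ also controls topological error.
For $f > 0$, let $M_f(\theta,\theta_0)$ be the number of clades of $\theta_0$ which have a stem of length at least $f$ and are not clades of $\theta$.

\begin{lem}\label{lem:clades}
If $\theta_0$ has height at most $\tau$, then $M_f(\theta,\theta_0) \leq 72 \tau f^{-2} \sqrt{n W(\theta,\theta_0)}$.
\end{lem}

\section{The coalescent posterior with many leaves}\label{sec:results}

Limits are taken as $k \to \infty$, with $n = n_k$ and $\theta_0 \in \Theta_n$ depending on $k$.
The data-generating trees need not be nested.
We usually omit the arguments $(\theta,\theta_0)$.
Convergence in probability of a function of $\theta$ refers to the joint law of the data and of a draw $\theta$ from the posterior.
Let
\[
\eps_k := \sqrt{\frac{\log(nk)}{k}} + \frac{n}{k} .
\]

\begin{thm}\label{thm:rate}
Suppose that the data-generating trees have height at most $\tau$.
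\begin{enumerate}[(a)]
\item There is a constant $C$ such that, in $P_{\theta_0}$-probability,
\[
\Pi\Big( d_S \leq C \eps_k \sqrt{n/|S|} \ \text{ for all nonempty } S \subseteq [n] \ \Big| \ \data \Big) \to 1 .
\]
\item Suppose also that $L(\theta_0) \geq bn$ for some fixed $b > 0$, and that $n / \sqrt{k \log k} \to \infty$.
Then there is $c > 0$, depending also on $b$, such that, in $P_{\theta_0}$-probability,
\[
\Pi\big( d_{[n]} \geq c \min\{ n/k, 1 \} \mid \data \big) \to 1 .
\]
\end{enumerate}
\end{thm}

For the trees in part (b) and $\sqrt{k \log k} \ll n \leq k$, the error per node is therefore of exact order $n/k$, and grows as sequences are added.
The intuition comes from \eqref{eq:Phi}.
The prior pulls the $j$th oldest node towards the present with force $j$, and the likelihood resists with a stiffness of order $k$.
The data are not at fault: by Lemma~\ref{lem:ratio} below, with probability tending to one, every tree at least as likely as $\theta_0$ has $d_{[n]} \leq C\sqrt{\log(nk)/k}$.

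\begin{cor}\label{cor:threshold}
We have $d_{[n]} \to 0$ in probability for every sequence of trees of height at most $\tau$ if and only if $n = o(k)$.
In that case $M_f / n \to 0$ in probability for each $f > 0$.
If $n = o(k^{2/3})$, then also $\max_{u,v} |h_\theta(u,v) - h_{\theta_0}(u,v)| \to 0$ in probability.
\end{cor}

The next result describes the posterior beyond the threshold.
It makes no assumption about how the data arose.

\begin{thm}\label{thm:parsimony}
Suppose that all off-diagonal entries of $\bfQ$ are positive.
There is a constant $C$ such that, whenever $n \leq e^k$ and $\lambda := \log( n / (sk) ) \geq 3$, every data set satisfies
\[
\Pi_s\Big( \ps(T) > \ps^* + C nk \frac{\log \lambda}{\lambda} \ \Big| \ \data \Big) \leq e^{-nk} .
\]
\end{thm}

In particular, if $s = 1$, $n \leq e^k$ and $n/k \to \infty$, then the posterior concentrates on topologies whose score is within $o(nk)$ of the optimum.

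\section{Examples}\label{sec:examples}

\subsection{A tree on which the posterior is positively misleading}

Consider the symmetric model $Q_{\alpha\beta} = \gamma/(q-1)$ for $\alpha \neq \beta$.
The case $q = 2$ is used in the experiments of \citet{kkk}, and $q = 4$ is the Jukes--Cantor model.
For small $\delta > 0$ we define an infinite ultrametric binary tree $\theta^\delta$, with all lengths given in units of $1/\gamma$.

Divide the leaves into \emph{blocks} $\{5g+1, \ldots, 5g+5\}$, for $g = 0, 1, 2, \ldots$.
The first block is a clade with shape
\[
\big( (1,(2,4)), (3,5) \big) .
\]
Its two cherries have age $\delta^2$, the clade $\{1,2,4\}$ has age $2\delta^2$, and the whole block has age $2\delta^2 + \delta^4$.
Every other block is a copy of the first, with labels shifted by $5g$.
The blocks are joined in a balanced way.
For $i, j \geq 0$, the blocks with $j2^i \leq g < (j+1)2^i$ form a clade of \emph{level} $i$, whose stem has length
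\[
\ell_i := (2^{-i}\delta)^{2^i} .
\]
Thus $\ell_0 = \delta$ and $\sum_{i \geq 1} \ell_i \leq \delta^2$, so the tree has finite height.
Let $\theta^\delta|_n$ be the subtree spanned by the first $n$ leaves, where for convenience $n$ is a multiple of five.

Write $12|3$ for the set of trees in which leaves $1$ and $2$ merge before either merges with $3$, and similarly $1|23$.
The true tree lies in $12|3$.

\begin{thm}\label{thm:example}
Fix a sufficiently small $\delta > 0$, depending only on $q$, and let the data be generated by $\theta^\delta|_n$ under the symmetric model.
\begin{enumerate}[(a)]
\item If $n/k \to 0$, then $\Pi( 12|3 \mid \data ) \to 1$ in probability.
\item If $n/k \to \infty$ and $\log n = o(k)$, then $\Pi( 1|23 \mid \data ) \to 1$ in probability.
Moreover, the proportion of blocks which appear in a posterior draw as clades with the false shape $\big(1, ((2,4),(3,5))\big)$ tends to one in probability.
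\end{enumerate}
\end{thm}

In the setting of part (b), an analyst who discarded all but the first five sequences would obtain the correct answer, by part (a).

\begin{rmk}
All branch lengths of $\theta^\delta|_n$ are positive and the tree lies in the support of the prior, but many of its node ages are tied.
The ties are used only to pass from most blocks to the first block.
The last assertion of part (b) holds, with the same proof up to constants, for any ultrametric tree whose branch lengths are within factors $1 \pm \delta^2$ of those above.
\end{rmk}

\begin{rmk}
Simulations from the prior cannot reveal this failure.
If $\theta_0 \sim \Pi$, then $(\theta_0, \data)$ and $(\theta, \data)$ have the same law.
Hence $\theta$ and $\theta_0$ disagree on $\{1,2,3\}$ with at most twice the error probability of any estimator of that triple.
The estimator which joins the closest two of the three sequences has an error probability that does not depend on $n$ and vanishes as $k \to \infty$.
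\end{rmk}

\subsection{Unknown population size}

In applications $s$ is often given a hyperprior $\nu$, so that the prior on trees is $\Pi_\nu := \int \Pi_s \, \nu(\rmd s)$.
The threshold is then determined by the tail of $\nu$.
For $p \geq 1$ and constants $A, A' > 0$, consider the following conditions for all large $s$:
\begin{align}
\nu([s,2s]) &\geq \exp(-A s^p), \label{eq:heavy} \\
\nu([s,\infty)) &\leq \exp(-A' s^p). \label{eq:light}
\end{align}

\begin{thm}\label{thm:hyper}
Let the prior be $\Pi_\nu$, and suppose that $\log n = o(k)$.
\begin{enumerate}[(a)]
\item Suppose that \eqref{eq:heavy} holds and $n^{p-1}/k^{p+1} \to 0$.
Then $d_{[n]} \to 0$ and $M_f/n \to 0$ in probability, for each $f > 0$ and every sequence of trees of height at most $\tau$.
In the setting of Theorem~\ref{thm:example}, the posterior probability of $12|3$ tends to one.
\item Suppose either that \eqref{eq:heavy} and \eqref{eq:light} hold and $n^{p-1}/k^{p+1} \to \infty$, or that $\nu$ has bounded support and $n/k \to \infty$.
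Then, in the setting of Theorem~\ref{thm:example}, the posterior probability of $1|23$ tends to one.
\end{enumerate}
\end{thm}

Gamma, inverse gamma and log-normal hyperpriors satisfy \eqref{eq:heavy} with $p = 1$, so part (a) applies to them whenever $\log n = o(k)$.
For a half-normal hyperprior the threshold is $n \asymp k^3$, and for a uniform one it remains $n \asymp k$, by Theorem~\ref{thm:hyper}(b) and Remark~\ref{rmk:bounded} below.
Exponential tails mark a similar boundary for the concentration parameter of a Dirichlet process in \citet{linero}.

\section{Discussion}\label{sec:discussion}

Under the coalescent prior, a restriction on the growth of $n$ is necessary for guarantees that cover all trees of bounded height.
For average errors in node ages the exact restriction is $n = o(k)$.
The same condition ensures recovery of all but $o(n)$ of the well-resolved clades, and this can fail once $n/k \to \infty$.
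The cause is that the log-density of the prior can be of order $n^2$, while the data contribute only order $nk$.
A hyperprior with a sufficiently heavy tail removes this imbalance.

We leave one range open.
For a prescribed set of leaves in an \emph{arbitrary} tree of bounded height, Corollary~\ref{cor:threshold} gives consistency when $n = o(k^{2/3})$, and Theorem~\ref{thm:example} rules it out when $n/k \to \infty$ subexponentially in $k$.
We expect $n = o(k)$ to suffice, as it does for $\theta^\delta$, but have not proved this.
We have also not optimized $\delta$, and the error term in Theorem~\ref{thm:parsimony} decays slowly.
Our results therefore do not say at what sample sizes topological errors would become visible in practice.

\section{Proofs of main results}\label{sec:proofs}

\subsection{Proofs of Theorem~\ref{thm:rate} and Corollary~\ref{cor:threshold}}

Write $R(\theta) := P_\theta(\data)/P_{\theta_0}(\data)$ and $\zeta := (nk)^{-3}$.
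We begin with two preparatory lemmas.
The second is a bracketing argument of the kind used by \citet{ws}.

\begin{lem}\label{lem:evidence}
For every data set, every $\theta_1 \in \Theta_n$ and every $0 < s \leq nk$,
\[
\int P_\theta(\data) \, \Pi_s(\rmd\theta) \geq P_{\theta_1}(\data) \exp\big( - \Phi(\theta_1)/s - C n \log(nk) \big) .
\]
\end{lem}

\begin{proof}
Consider the trees obtained from $\theta_1$ by increasing each holding time by at most $s\zeta$.
They form a set of volume $(s\zeta)^{n-1}$.
On this set no branch is shortened, $L$ increases by at most $n^2 s \zeta \leq 1/k$, and $\Phi/s$ increases by at most $n^3\zeta \leq 1$.
By \eqref{eq:transition}, the likelihood there is at least $e^{-\gamma} P_{\theta_1}(\data)$.
Integrating over the set gives the claim.
\end{proof}

\begin{lem}\label{lem:ratio}
With $P_{\theta_0}$-probability at least $1 - 1/k$,
\[
\log R(\theta) \leq - c k W(\theta,\theta_0) + C n \log(nk) \quad \text{for all } \theta \in \Theta_n .
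\]
\end{lem}

\begin{proof}
The rows of $\bfP_t$ converge exponentially fast to a positive vector.
Hence there is $t_* \in [\tau, C\log(nk)]$ such that $\bfP_t \leq (1 + 1/(nk)) \bfP_{t'}$ entrywise for all $t, t' \geq t_*$.
Obtain $\theta^+$ from $\theta$ by capping each holding time at $t_*$, and then rounding it up to a multiple of $\zeta$.

Capping affects only branches whose lengths remain at least $t_*$, and it does not change $W$.
Rounding shortens no branch, adds at most $n^2\zeta$ to $L$, and moves each age by at most $n\zeta$.
By \eqref{eq:transition} and the bound $d_S \leq \tau$, it follows that
\[
R(\theta) \leq C R(\theta^+), \qquad |W(\theta,\theta_0) - W(\theta^+,\theta_0)| \leq 2\tau n^2 \zeta \leq 2\tau/k .
\]
The number $G$ of possible values of $\theta^+$ is at most $e^{Cn\log(nk)}$.
For each of them, Lemma~\ref{lem:separation} gives $\bbE \sqrt{R(\theta^+)} \leq e^{-ckW(\theta^+,\theta_0)}$.
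By Markov's inequality, $\sqrt{R(\theta^+)}$ exceeds $kG$ times this bound with probability at most $1/(kG)$.
A union bound completes the proof.
\end{proof}

We work on the event of Lemma~\ref{lem:ratio}.
Splitting the integral in \eqref{eq:Phi} at $\tau$ gives
\begin{equation}\label{eq:split}
\Phi(\theta) \geq \Phi(\theta_0) - n^2 d_{[n]} + (h_1 - \tau)_+ .
\end{equation}
Since $(h_1 - \tau)_+ \geq \sum_j (x_j - \tau)_+$, we have $\int e^{-(h_1-\tau)_+} \rmd\theta \leq n^{2n} (\tau+1)^n$.
Therefore every measurable $E \subseteq \Theta_n$ satisfies
\begin{equation}\label{eq:numerator}
\int_E R \, \rmd\Pi \leq \exp\Big( - \Phi(\theta_0) + Cn\log(nk) + \sup_E \{ n^2 d_{[n]} - ckW \} \Big) .
\end{equation}

For part (a), note that
\[
n^2 d_{[n]} \leq n^{3/2} \sqrt{W} \leq \frac{ckW}{2} + \frac{n^3}{2ck} .
\]
Divide \eqref{eq:numerator} by the lower bound on $\int R \, \rmd\Pi$ from Lemma~\ref{lem:evidence} with $\theta_1 = \theta_0$.
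For any $K > 0$ this gives
\[
\Pi( W > K n \eps_k^2 \mid \data ) \leq \exp\big( (C - cK/2) \, nk\eps_k^2 \big) .
\]
The right-hand side tends to zero for large $K$, because $nk\eps_k^2 \geq \log k$.
This proves (a).

For part (b), we have $\int_0^\tau (N_{\theta_0} - 1) \rmd t \geq L(\theta_0) - \tau \geq bn/2$ for large $n$.
Since $\binom{N}{2} \geq (N-1)^2/2$, the Cauchy--Schwarz inequality yields $\Phi(\theta_0) \geq c_0 n^2$ with $c_0 := b^2/(8\tau)$.
Set
\[
\kappa := \min\Big\{ \frac12, \frac{c_0}{4\gamma\tau} \Big\}, \qquad w := \kappa \min\{ n/k, 1 \},
\]
and let $\theta_1$ be $\theta_0$ with all ages multiplied by $1 - w$.

The law $P_{\theta_1}$ can be generated on $\theta_0$ by lowering the rate of the Poisson points to $(1-w)\gamma$.
Suppose that there are $Z$ points at a site.
The likelihood ratio of the original point process to the slower one is then $e^{-w\gamma L(\theta_0)} (1-w)^{-Z}$, whose mean under the original is $\exp( \gamma L(\theta_0) w^2/(1-w) )$.
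The $\chi^2$ divergence cannot increase on passing to the leaf alleles.
Using $L(\theta_0) \leq n\tau$ and $kw \leq \kappa n$, we obtain
\[
\bbE[ 1/R(\theta_1) ] \leq \exp( 2\gamma\tau nk w^2 ) \leq \exp( c_0 n^2 w/2 ) .
\]
Also, $\Phi(\theta_1) \leq \Phi(\theta_0) - c_0 n^2 w$.
By Markov's inequality and Lemma~\ref{lem:evidence}, with probability tending to one,
\[
\int R \, \rmd\Pi \geq \exp\big( - \Phi(\theta_0) + c_0 n^2 w/2 - Cn\log(nk) \big) .
\]
Combining this with \eqref{eq:numerator} gives
\[
\Pi( d_{[n]} < c_0 w/4 \mid \data ) \leq \exp\big( - c_0 n^2 w/4 + Cn\log(nk) \big) .
\]
This tends to zero because $nw/\log(nk) \to \infty$, which proves (b).

For Corollary~\ref{cor:threshold}, sufficiency of $n = o(k)$ and the claim about $M_f$ follow from (a) and Lemma~\ref{lem:clades}.
Necessity follows from (b), applied along a subsequence on which $n/k$ is bounded away from zero.
For the last claim, apply (a) to two-element sets, with $\tau + 1$ in place of $\tau$, and note that $\sqrt{n}\,\eps_k \to 0$.
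\qed

\begin{rmk}\label{rmk:bounded}
The same argument shows that $W/n \to 0$ in probability under \emph{any} fixed hyperprior $\nu$ when $n = o(k)$.
Indeed, Lemma~\ref{lem:evidence}, integrated over a compact subset of $(0,\infty)$ of positive $\nu$-mass, gives $\int R \, \rmd\Pi_\nu \geq e^{-o(nk)}$.
Lemma~\ref{lem:ratio} then excludes $\{W \geq wn\}$ for every fixed $w > 0$.
\end{rmk}

\subsection{Proof of Theorem~\ref{thm:parsimony}}

Let $\rho := sk/n = e^{-\lambda}$.
We show that the marginal likelihood behaves like $\rho$ raised to the parsimony score.

\emph{Upper bound.}
By \eqref{eq:transition}, $\bfP_t(\alpha,\beta) \leq \rho^{\one\{\alpha \neq \beta\}} (1 + \gamma t/\rho)$.
The two branches below the node of age $h_j$ have length at most $h_j$.
Summing over the internal alleles therefore gives
\[
P_\theta(\data) \leq q^{nk} \rho^{\ps(T)} \prod_{j=1}^{n-1} ( 1 + \gamma h_j/\rho )^{2k} .
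\]
For $K \geq 1$ and $y \geq 0$ we have $1 + y \leq K e^{y/K}$.
Apply this to the $j$th factor with $K_j := (1+4\gamma) n/j$.
Then $2k\gamma h_j/(\rho K_j) \leq j h_j/(2s)$, and $\prod_j K_j \leq ((1+4\gamma)e)^n$.
By \eqref{eq:Phi},
\[
P_\theta(\data) \leq e^{Cnk} \rho^{\ps(T)} e^{\Phi(\theta)/(2s)} .
\]
Since $\int e^{\Phi/(2s)} \rmd\Pi_s = 2^{n-1}$, it follows that for every $y$,
\begin{equation}\label{eq:parsupper}
\int_{\{\ps(T) > y\}} P_\theta(\data) \, \Pi_s(\rmd\theta) \leq e^{Cnk} \rho^{y} .
\end{equation}

\emph{Lower bound.}
Take a rooted topology with score $\ps^*$.
It may be too deep to fit into height of order $\rho$ without very short branches, so we flatten it.
Let $m := \lceil \lambda \rceil$.
Classify the branches by the graph distance from the root to their lower endpoint, modulo $m$, and cut all branches in the smallest class.
At most $2n/m$ branches are cut, and each component has depth less than $m$.

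Give age $0$ to the labeled leaves.
Give age $\rho(1 - j/m)$ to any other node at depth $j$ within its component.
Join the top of each component to a new node of age $2\rho$.
Every branch now has length at least $\rho/m$.
At each site, take an optimal assignment of alleles for the original topology, and give the new node the allele of the old root.
The total number of changes is at most $\ps^* + 2nk/m$.

Keep only the part of this tree spanned by the leaves.
After suppressing nodes with one child and resolving the root by branches of length zero, we obtain $\theta_1 \in \Theta_n$ of height at most $2\rho$.
Hence $L(\theta_1) \leq n$ and $\Phi(\theta_1)/s \leq n^2\rho/s = nk$.
Let $\eta \in (0,1]$ be a lower bound for the off-diagonal entries of $\bfQ$.
The assignment above and \eqref{eq:transition} give
\[
P_{\theta_1}(\data) \geq \big( \min_\alpha r(\alpha) \big)^k e^{-\gamma nk} ( \eta\rho/m )^{\ps^* + 2nk/m} \geq \rho^{\ps^*} e^{-Cnk\log\lambda} ,
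\]
where we used $\ps^* \leq nk$ and $\rho^{1/m} \geq e^{-1}$.
Since $\log(nk) \leq 2k$ and $s \leq n$, Lemma~\ref{lem:evidence} yields
\begin{equation}\label{eq:parslower}
\int P_\theta(\data) \, \Pi_s(\rmd\theta) \geq \rho^{\ps^*} e^{-Cnk\log\lambda} .
\end{equation}
The theorem follows on dividing \eqref{eq:parsupper} by \eqref{eq:parslower}, with $y = \ps^* + C' nk (\log\lambda)/\lambda$ and $C'$ sufficiently large.
\qed

\subsection{Proof of Theorem~\ref{thm:example}}

We first study parsimony on data from $\theta^\delta|_n$, with $n \geq 10$.
In this subsection the constants $C$, and those implied by $O(\cdot)$, are absolute, and $\delta$ is sufficiently small.
Identify $H$ with $\mathbb{Z}_q$.
In our units mutations occur at rate one, and each adds an independent, uniform, nonzero element of $\mathbb{Z}_q$.
The next two lemmas concern a single site, whose true root allele we denote by $z_0$.

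\begin{lem}\label{lem:fitch}
Any fixed rooted binary topology on any nonempty subset of $[n]$ has Fitch set $\{z_0\}$ with probability at least $1 - C\delta$.
\end{lem}

\begin{proof}
We use a Peierls argument.
Call a block \emph{hit} if a mutation occurs on a branch ancestral to one of its leaves.
Such a mutation lies either in the block or on its stem, an event of probability at most $\tilde\ell_0 := 2\delta$, or on the stem of its clade of some level $i \geq 1$, an event of probability at most $\tilde\ell_i := \ell_i$.

Given $j$ blocks, choose a level $i(g)$ for each of them.
The distinct events so chosen are independent, and an event of level $i$ is chosen by at most $2^i$ blocks.
They therefore all occur with probability at most $\prod_g (\tilde\ell_{i(g)})^{2^{-i(g)}}$.
Summing over the choices shows that the $j$ blocks are all hit with probability at most
\begin{equation}\label{eq:hit}
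\Big( 2\delta + \sum_{i \geq 1} 2^{-i} \delta \Big)^j = (3\delta)^j .
\end{equation}

Call a node of the given topology \emph{bad} if the subtree below it has a Fitch set other than $\{z_0\}$.
By the recursion, a node with a child that is not bad has $z_0$ in its Fitch set.
If that node is itself bad, then $z_0$ is absent from the Fitch set of its other child.
Hence a bad internal node has two bad children, or a child which is a bad leaf, or a child with two bad children.

If the root is bad, repeated use of these alternatives produces a connected subtree which contains the root and ends in $j \geq 1$ bad leaves.
No two consecutive nodes of this subtree have just one child, so it has at most $4j$ nodes.
A binary tree has at most $4^{4j+1}$ such subtrees containing its root.
The $j$ bad leaves lie in at least $\lceil j/5 \rceil$ blocks, all of which are hit.
By \eqref{eq:hit}, the root is bad with probability at most $\sum_{j \geq 1} 4^{4j+1} (3\delta)^{\lceil j/5 \rceil} \leq C\delta$.
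\end{proof}

Now regard topologies as unrooted.
Call a block \emph{separated} in $T$ if some branch divides it from all other leaves.
Cutting that branch gives a rooted shape on the block, whose leaves we number $1, \ldots, 5$.
Call the block \emph{inverted} if it is separated and its shape is $U^* := (1,((2,4),(3,5)))$.
Let $B(T)$ be the number of blocks which are not inverted, and let $\mps(T)$ be the expected parsimony score at one site.

\begin{lem}\label{lem:gap}
Every binary topology $T$ on $[n]$ satisfies
\[
\mps(T) \geq \min_{T'} \mps(T') + \frac{\delta^3}{2q} B(T) - 1 .
\]
\end{lem}

\begin{proof}
Steps 1 and 2 apply to topologies on any union of at least two blocks.

\emph{Step 1: deleting a block which is not separated lowers $\mps$ by at least $2\delta - C\delta^2$.}
Let $T^-$ be the topology left after the deletion.
The leaves of the block do not all attach at the same point of the subtree spanned by the other leaves.
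Choose two of them, $u$ and $v$, with different attachment points.
Add first $u$ and then $v$ to $T^-$, in the positions prescribed by $T$.

By the recursion, adding a leaf with an allele other than $z_0$ costs one change if the two sides of the receiving branch have Fitch sets $F_1 = \{z_0\}$ and $F_2 \ni z_0$.
When $u$ is added, neither side meets the block.
When $v$ is added, one side does not meet the block, and the other contains $u$ but is not $u$ alone.
The root of that side has a child subtree which avoids $u$, and the Fitch set of the side contains $z_0$ if that subtree has Fitch set $\{z_0\}$.
So both additions cost one change, provided that $u$ and $v$ have alleles other than $z_0$ and four fixed subtrees, all disjoint from the block, have Fitch set $\{z_0\}$.

By Lemma~\ref{lem:fitch}, with probability at least $1 - C\delta$ these four sets equal $\{z_0\}$ and there is no mutation on the path from the root to the top of the block's stem.
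Independently, with probability at least $\delta - C\delta^2$, there is exactly one mutation on the stem and none in the block.
When both events occur, deleting the block lowers the score by at least two.
It never raises the score, so the claim follows.

\emph{Step 2: changing the shape of a separated block from $U \neq U^*$ to $U^*$ lowers $\mps$ by at least $\delta^3/(2q)$.}
Let $F$ be the Fitch set of the other side of the separating branch, and let $z$ be the true allele at the root of the block.
The score depends on the shape only through
\[
\psi(U) := (\text{score of } U) + \one\{ F(U) \cap F = \emptyset \} \leq 5 ,
\]
where $F(U)$ is the Fitch set of $U$.
The mutations inside the block are independent of $(z,F)$.
If there are none, then $\psi(U) = \psi(U^*)$.
With probability $O(\delta^4)$ there are two or more, or there is one on the stem of $\{1,2,4\}$.

Otherwise there is a single mutation.
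The set $D$ of leaves below it is $\{1\}$ with probability $2\delta^2 + O(\delta^4)$.
It is each of $\{2\}$, $\{3\}$, $\{4\}$, $\{5\}$, $\{2,4\}$ and $\{3,5\}$ with probability $\delta^2 + O(\delta^4)$.
The leaves in $D$ carry an allele $y$ which is uniform on $H \setminus \{z\}$ given $(z,F)$, and the other leaves carry $z$.
The law of $(y,z,F)$ does not depend on $D$.
All seven sets $D$ are clades of $U^*$.

Suppose first that $\{2,4\}$ or $\{3,5\}$ is not a clade of $U$.
By Lemma~\ref{lem:fitch}, $F = \{z\} = \{z_0\}$ with probability at least $1 - C\delta$.
On this event, $\psi = 1$ for a shape which has $D$ as a clade, and $\psi \geq 2$ for any other shape.
Hence $\bbE[\psi(U) - \psi(U^*)] \geq \delta^2 - O(\delta^3)$.

Now consider a shape which has both cherries.
It is of the form $(X,(X',X''))$, where $X, X', X''$ are $\{1\}$, $\{2,4\}$, $\{3,5\}$ in some order.
For each of the seven sets $D$ its score is one.
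Its Fitch set is $\{y,z\}$ if $D = X$, and $\{z\}$ otherwise.
Thus
\[
\psi = 1 + \one\{ z \notin F \} - \one\{ D = X, \ y \in F, \ z \notin F \} .
\]
For $U^*$ we have $X = \{1\}$, while for $U \neq U^*$ the set $X$ is a cherry.
Therefore
\[
\bbE[\psi(U) - \psi(U^*)] = \delta^2 \, \bbP( y \in F, \ z \notin F ) + O(\delta^4) .
\]
The event on the right occurs if $F = \{z_0\}$, the block's stem carries exactly one mutation, the path above the stem carries none, and $y = z_0$.
As in Step 1, this has probability at least $(\delta - C\delta^2)/(q-1)$.
The claim follows for small $\delta$.

\emph{Step 3.}
Starting from $T$, delete one at a time blocks which are not separated in the current topology.
Stop when all remaining blocks are separated, or when only one remains.
Let $m_1$ be the number deleted, and let $m_2$ be the number of remaining blocks which are not inverted in the final topology, with $m_2 := 0$ if only one remains.
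Putting back one deleted leaf disturbs at most one separated block, so $B(T) \leq 6m_1 + m_2$.

Invert the $m_2$ blocks.
Then give the deleted blocks their true shapes, join them into one tree in any way, and attach that tree by a single branch.
Assigning the true alleles inside these blocks and $z_0$ to the nodes which join them shows that the expected score rises by at most $1 + m_1(\delta + C\delta^2)$.
By Steps 1 and 2, the resulting topology $T'$ on $[n]$ satisfies
\[
\mps(T') \leq \mps(T) - m_1 (\delta - C\delta^2) - m_2 \frac{\delta^3}{2q} + 1 \leq \mps(T) - \frac{\delta^3}{2q} (6m_1 + m_2) + 1 . \qedhere
\]
\end{proof}

\begin{lem}\label{lem:lln}
If $\log n = o(k)$, then $\max_T |\ps(T) - k\,\mps(T)| / (nk) \to 0$ in probability.
\end{lem}

\begin{proof}
Fix a level $I$, erase all mutations on stems of level at least $I$, and let $\ps_I(T)$ be the score for the modified data.
The expected number of altered entries is at most $nk \sum_{i \geq I} \ell_i$.
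This quantity therefore bounds $\bbE \max_T |\ps(T) - \ps_I(T)|$.

The score $\ps_I(T)$ does not depend on the root alleles.
It is a function of at most $nk$ independent variables, namely the mutations at one site inside one clade of level $I$.
Changing one of these variables changes the score by at most $5 \cdot 2^I$.
By the bounded differences inequality \citep{mcdiarmid} and a union bound, for each $w > 0$,
\[
\bbP\Big( \max_T |\ps_I(T) - \bbE \ps_I(T)| > wnk \Big) \leq 2 n^{2n} \exp\Big( - \frac{2w^2 nk}{25 \cdot 4^I} \Big) \to 0 .
\]
The claim follows by letting $I \to \infty$ after $k \to \infty$.
\end{proof}

We can now prove the theorem.
In case (a), the copy of $\{1,2,4\}$ in each block is a clade with a stem of length $\delta^4/\gamma$.
By Corollary~\ref{cor:threshold}, the proportion of blocks in which a posterior draw displays the copy of $12|3$ tends to one in probability.

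In case (b), let $T$ be the topology of a posterior draw.
Theorem~\ref{thm:parsimony} gives
\begin{equation}\label{eq:nearopt}
(\ps(T) - \ps^*)/(nk) \to 0 \quad \text{in probability}.
\end{equation}
By Lemma~\ref{lem:lln}, $(\mps(T) - \min_{T'} \mps(T'))/n \to 0$, and then $B(T)/n \to 0$ by Lemma~\ref{lem:gap}.
The root of $T$ lies inside the subtree of at most one separated block.
Every other inverted block is a clade with shape $U^*$, and so displays the copy of $1|23$.
This proves the last assertion of (b).

It remains to pass to the first block.
Choose $I$ with $2^I \leq n/5 < 2^{I+1}$.
The first $2^I$ blocks form a complete balanced clade.
For each of them there is a permutation of $[n]$ which preserves $\theta^\delta|_n$ and maps the first block onto that block, respecting the order of the leaves.
The prior is exchangeable, so the probability that a posterior draw displays a given triple is the same in each of these blocks.
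They make up at least half of all blocks, so this probability tends to one for $12|3$ in case (a), and for $1|23$ in case (b).
\qed

\subsection{Proof of Theorem~\ref{thm:hyper}}

In part (a), the growth condition says that $\max\{n/k, 1\} = o((nk)^{1/p})$.
Let $s_k$ be the geometric mean of these two quantities.
Then $s_k \to \infty$, $n^2/s_k = o(nk)$ and $s_k^p = o(nk)$.
Apply Lemma~\ref{lem:evidence} with $\theta_1 = \theta_0$ for $s \in [s_k, 2s_k]$.
By \eqref{eq:heavy},
\[
\int R \, \rmd\Pi_\nu \geq \exp\big( - A s_k^p - \tau n^2/s_k - Cn\log(nk) \big) = e^{-o(nk)} .
\]
On the event of Lemma~\ref{lem:ratio}, we have $R \leq \exp(-cwnk + o(nk))$ on $\{W \geq wn\}$, for each fixed $w > 0$.
Hence $W/n \to 0$ in probability.
The claims follow from $d_{[n]}^2 \leq W/n$, Lemma~\ref{lem:clades}, and the symmetry argument above, which applies because $\Pi_\nu$ is exchangeable.

In part (b) it suffices to establish \eqref{eq:nearopt}, since the rest of the proof of Theorem~\ref{thm:example}(b) uses only exchangeability of the prior.
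Fix $\rho \in (0, e^{-3}]$ and let $s_k := \rho n/k$, which tends to infinity.
We claim that the posterior probability of $\{s > s_k\}$ tends to zero.
This is immediate if $\nu$ has bounded support.

Otherwise, fix $\kappa \in (0, 1/2]$ with $A\kappa^p \leq A'/2$.
For $s \in [\kappa s_k, 2\kappa s_k]$, the bound \eqref{eq:parslower} and $\ps^* \leq nk$ show that the marginal likelihood is at least $e^{-Knk}$, where $K$ does not depend on $n$, $k$ or the data.
It is at most one for every $s$.
By \eqref{eq:heavy} and \eqref{eq:light}, the posterior probability of $\{s > s_k\}$ is therefore at most
\[
\exp( - A' s_k^p/2 + Knk ) .
\]
This tends to zero because $s_k^p/(nk) = \rho^p n^{p-1}/k^{p+1} \to \infty$.

Conditionally on any $s \leq s_k$, Theorem~\ref{thm:parsimony} applies with $\lambda \geq \log(1/\rho)$.
The function $(\log\lambda)/\lambda$ decreases to zero on $[3,\infty)$ and $\rho$ is arbitrary, so \eqref{eq:nearopt} follows.
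\qed

\section{Proofs of technical lemmas}\label{sec:technical}

\subsection{Proof of Lemma~\ref{lem:separation}}

Fix $S$ with $m := |S| \geq 2$, and let $\Delta := m \, d_S(\theta,\theta_0)$.
The sum in the lemma is the Hellinger affinity of $P_\theta$ and $P_{\theta_0}$, and we must bound it by $\exp(-c\Delta^2/m)$.
We find disjoint pairs of leaves which together account for a fixed fraction of $\Delta$, and which can be tested one after another.

\emph{Pruning.}
Let $S_1 := S$.
For $i = 1, \ldots, m-1$, choose distinct $u_i, v_i \in S_i$ to minimize $\min\{ h_\theta(u,v), h_{\theta_0}(u,v) \}$, breaking ties by a fixed rule, and let $t_i$ be the minimum.
Call one of the trees attaining it the \emph{low} tree of step $i$, and call the other the \emph{high} tree.
For $u \in \{u_i, v_i\}$, let $e_i(u) \geq t_i$ be the first age at which $u$ shares an ancestor with another member of $S_i$ in the high tree.
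Put
\[
g_i := \min\big\{ \max\{ e_i(u_i), e_i(v_i) \}, \tau \big\} - \min\{ t_i, \tau \} \geq 0 .
\]
Obtain $S_{i+1}$ by deleting $u_i$ or $v_i$ from $S_i$, according to a fair coin.

Deleting $u$ lowers the number of ancestors at age $t$ by $\one\{t < t_i\}$ in the low tree, and by $\one\{t < e_i(u)\}$ in the high tree.
At the end both numbers equal one.
Hence $\sum_i g_i \geq \Delta$ for every outcome of the coins.

\emph{Extracting disjoint pairs.}
Call step $i$ \emph{good} if $i = m-1$, or if the leaf which survives it is deleted the next time that leaf belongs to the chosen pair.
The coins before step $i$ determine $g_i$, and given those coins the step is good with probability at least $1/2$.
We can therefore fix an outcome for which the sum of $g_i$ over good steps is at least $\Delta/2$.

The pairs $\{u_i, v_i\}$ form a tree on $S$, since each joins the leaf deleted at that step to one which outlives it.
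Each leaf belongs to at most two good pairs, once as the deleted leaf and once as the survivor.
So the good pairs form disjoint paths, and split into two matchings.
Taking the heavier matching and dropping the steps with $g_i = 0$ gives a set $J$ of steps with disjoint pairs and
\begin{equation}\label{eq:matching}
\sum_{i \in J} g_i \geq \Delta/4 .
\end{equation}
For $i \in J$ we have $t_i + g_i \leq \tau$.

\emph{Testing one pair.}
For $i \in J$, let $Y_i$ be the pair of alleles at $(u_i, v_i)$, and let $Y_{>i} := (Y_j : j \in J, \ j > i)$.
The latter involves only leaves in $S_i \setminus \{u_i, v_i\}$.
Let $z$ and $z'$ be the alleles of the ancestors of $u_i$ and $v_i$ at age $t_i$.
In both trees the lineages of $S_i$ are disjoint below age $t_i$.
So, given $(z, z', Y_{>i})$, the law of $Y_i$ is $\bfP_{t_i}(z,\cdot) \otimes \bfP_{t_i}(z',\cdot)$.

Let $\phi$ be the function on $H^2$ obtained by applying $\bfP_{t_i}^{-1} \otimes \bfP_{t_i}^{-1}$ to $(\alpha,\beta) \mapsto \one\{\alpha \neq \beta\}$.
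Since $\bfP_t^{-1} = \exp(-t\bfQ)$, we have $|\phi| \leq e^{4\gamma\tau}$.
In both trees,
\[
\bbE[ \phi(Y_i) \mid Y_{>i} ] = \bbP( z \neq z' \mid Y_{>i} ) .
\]
In the low tree this is zero.
In the high tree, one of the two lineages, say that of $u_i$, is ancestral to no other member of $S_i$ below age $t_i + g_i$.
Given its allele at that age, $z$ is independent of $(z', Y_{>i})$.
Hence
\[
\bbP( z \neq z' \mid Y_{>i} ) \geq 1 - \max_{\alpha,\beta} \bfP_{g_i}(\alpha,\beta) \geq c g_i .
\]
The last inequality holds uniformly for $g_i \leq \tau$.
Indeed, irreducibility implies that $\bfP_t$ has positive entries for $t > 0$, and that $1 - \bfP_t(\alpha,\alpha) \sim |Q_{\alpha\alpha}| t$ as $t \to 0$ with $|Q_{\alpha\alpha}| > 0$.

Thus, for any value of $Y_{>i}$ which is possible under both trees, the two conditional laws of $Y_i$ are at total variation distance at least $c g_i$.
Laws at total variation distance $d$ have affinity at most $\sqrt{1-d^2} \leq e^{-d^2/2}$.
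So the two conditional laws have affinity at most $\exp(-c g_i^2)$.

\emph{Combining the tests.}
In the affinity of the two laws of $(Y_i)_{i \in J}$, sum out the variables in increasing order of $i$.
Each sum contributes a factor of at most $\exp(-c g_i^2)$.
By \eqref{eq:matching} and the Cauchy--Schwarz inequality, the product is at most $\exp(-c\Delta^2/(16m))$.
Passing to a marginal can only increase the affinity, so the same bound holds for $P_\theta$ and $P_{\theta_0}$.
\qed

\subsection{Proof of Lemma~\ref{lem:clades}}

Let $\Delta := \max_S |S| \, d_S \leq \sqrt{nW}$.
A stem of length at least $f$ covers one of the at most $2\tau/f$ age intervals $[jf/2, (j+1)f/2)$ contained in $[0,\tau]$.
Fix such an interval, with midpoint $t$, and consider the clades counted by $M_f$ whose stems cover it.
They are disjoint, and none of them is a class of the relation $h_\theta \leq t$.
It suffices to show that there are at most $36\Delta/f$ of them.

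Suppose that $m_1$ of these clades are unions of classes, necessarily of at least two each, and let $S$ be their union.
On the lower half of the interval, $N_{\theta_0}^S = m_1$ and $N_\theta^S \geq 2m_1$.
Hence $m_1 \leq 4\Delta/f$.

For each of the other $m_2$ clades $X$, choose $u_X \in X$ and $v_X \notin X$ with $h_\theta(u_X, v_X) \leq t$.
Mark these clades independently with probability $1/2$, and retain $X$ if it is marked and $v_X$ lies in no marked clade.
For some outcome the number $m'$ retained is at least $m_2/4$.
Let $S$ consist of the leaves $v_X$ for the retained clades, and let $S'$ consist of $S$ and the corresponding leaves $u_X$.
On the upper half of the interval,
\[
N_\theta^{S'} = N_\theta^S, \qquad N_{\theta_0}^{S'} = N_{\theta_0}^S + m' .
\]
The triangle inequality gives $m'f/4 \leq 2\Delta$.
Hence $m_2 \leq 32\Delta/f$, which completes the proof.
\qed

\end{document}
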